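\documentclass[journal,twocolumn,10pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\begin{document}
\title{Coded Computing via Random Binary Codes:\\ A Short Proof of Asymptotic Optimality and Numerical Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In coded computing, a linear job is split into $k$ tasks, encoded by an $(n,k)$ code, and run on $n$ nodes. Soleymani, Jamali, and Mahdavifar proved that, at a fixed rate and under shifted-exponential run times, a random full-rank generator matrix with $\pm1$ entries is both fast and numerically stable. With probability $1-O(\epsilon+\log n/n)$, the job ends within $O(1/n)$ of the optimal time and decoding loses $O(\log(k/\epsilon))$ digits. Their proof rests on the Rudelson--Vershynin theorem on the smallest singular value. We give a short proof of the whole statement that quotes nothing deeper than Hoeffding's inequality. Its main step is a descent on integer vectors, which replaces the level-set and counting arguments of earlier invertibility proofs. For all $k$ above a very large absolute constant and all $n\geq k$, we show that the $k$ fastest nodes suffice, with condition number at most $8k^3/\epsilon$, with probability at least $1-\epsilon-\exp(-k^{1/8}/3)$. A separate elementary argument, valid at every length, recovers their bound on the gap to the optimal average execution time.
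\end{abstract}

\section{Introduction}
Redundancy is a standard remedy for slow nodes in a distributed computation. A master divides a linear job into $k$ tasks and hands one linear combination of them to each of $n$ nodes. It can stop as soon as the combinations returned determine the outcome. No linear code can stop before $k$ nodes have answered, and a maximum distance separable (MDS) code stops exactly then \cite{lee}. Over the real numbers, however, decoding means solving a linear system, and an ill-conditioned system amplifies rounding errors.

Soleymani, Jamali, and Mahdavifar \cite{sjm} showed that a random generator matrix with entries $\pm1$ does well on both counts. Fix the rate $R=k/n$, and let $T^{\rm BRC}$ and $T^{\rm MDS}$ be the execution times of the binary random code and of an MDS code in the model of Section~\ref{sec:model}. Their main theorem \cite[Theorem~11]{sjm} asserts that, with probability $1-O(\epsilon+\log n/n)$,
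\begin{equation}\label{eq:target}
\begin{gathered}
T^{\rm BRC}\leq T^{\rm MDS}+O(1/n),\quad\text{and}\\
\text{decoding loses $O(\log_{10}(k/\epsilon))$ decimal digits.}
\end{gathered}
\end{equation}

The proof in \cite{sjm} writes the average execution time as an integral of erasure probabilities, estimates these by a rank computation, and applies Markov's inequality. It then obtains stability from the theorem of Rudelson and Vershynin \cite{rv08} on the smallest singular value of a square random matrix. Nearly all of the difficulty lies in that theorem. In this paper, we prove \eqref{eq:target} from first principles, for the same ensemble and the same decoder.

\subsection{Related Work}
Random Gaussian codes were proposed for their numerical stability by Chen and Dongarra \cite{cd}. Structured stable codes for distributed matrix computations appear, for example, in \cite{fc,rt}. For sign matrices, the basic rank estimate is Odlyzko's observation \cite{odlyzko} that a subspace of codimension $\ell$ contains at most a fraction $2^{-\ell}$ of the sign vectors.

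Statement \eqref{eq:target} calls for more: a polynomial bound on the condition number of a square sign matrix, with failure probability $O(\log k/k)$. The soft argument in \cite[Theorem~3.1]{rv08} leaves an error term of order $k^{-1/2}$, which is too large. Tao and Vu \cite{tv} obtain a sufficient bound from inverse Littlewood--Offord theorems. Rudelson and Vershynin \cite{rv08,rv09} obtain the sharp order. They split the sphere into compressible and incompressible vectors, divide the latter into level sets of the least common denominator (LCD), and build a net for each level set. Friedland and Sodin \cite{fs} simplified the small ball estimate used there. The sharp constant, conjectured by Spielman and Teng, was recently obtained in \cite{hc,gong} by considerably longer arguments.

The closest work to ours, and the simplest earlier proof of a sufficient bound that we know, is that of Jain \cite{jain}. He rounds a multiple of an approximate null vector of small LCD to an integer vector. He then excludes these integer vectors using Hal\'asz's inequality over $\mathbb{F}_p$ and the counting theorem of Ferber, Jain, Luh, and Samotij \cite{fjls}. We keep the rounding step and observe that it can be \emph{repeated} without accumulating error. When it can no longer be repeated, the integer vector reached has large LCD, and a plain union bound excludes it. Neither level sets of the LCD nor a counting theorem is then needed.

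\subsection{Our Contributions}
The contribution of this paper is a simpler proof. Stronger estimates for square sign matrices are available in the works above. We establish the following.
\begin{itemize}
\item For $k$ above an absolute constant, we bound the condition number of a $k\times k$ random sign matrix by descent (see Lemma~\ref{lem:descent} and Proposition~\ref{prop:square}).
\item From this one estimate we deduce both parts of \eqref{eq:target} (see Theorem~\ref{thm:main}), as well as the asymptotic optimality of the average execution time at a fixed rate (see Corollary~\ref{cor:avg}).
\item For all $n\geq k$, we give a short proof of the finite-length gap bound \cite[Theorem~8]{sjm}. It applies even to a master that waits for a well-conditioned system (see Theorem~\ref{thm:gap}).
\end{itemize}

Section~\ref{sec:model} describes the model, and Section~\ref{sec:limits} treats the finite-length bound. Section~\ref{sec:stability} contains the entire proof of \eqref{eq:target} and does not use Section~\ref{sec:limits}. Section~\ref{sec:conclusions} concludes.

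\section{System Model}\label{sec:model}
We use the model of \cite{sjm}. The run times of the $n$ nodes are independent, and each equals $1/k$ plus an exponential variable of rate $\mu k$, where $\mu>0$ is fixed. Let $T_{(1)}<\dots<T_{(n)}$ be their order statistics. By lack of memory, $T_{(m+1)}-T_{(m)}$ is exponential of rate $\mu k(n-m)$. With $H_j=\sum_{i=1}^j1/i$ and $H_0=0$, it follows that
\begin{equation}\label{eq:spacing}
\E[T_{(m')}-T_{(m)}]=\frac{H_{n-m}-H_{n-m'}}{\mu k},\qquad m\leq m'.
\end{equation}

A \emph{random sign} vector or matrix has independent entries uniform on $\{\pm1\}$. The ensemble $\cR(n,k)$ is the law of a $k\times n$ random sign matrix conditioned to have rank $k$ over $\R$. The generator matrix $G$ is drawn from $\cR(n,k)$ independently of the run times. Let $G_m$ consist of the columns of $G$ that belong to the $m$ fastest nodes. The master decodes at the first $m$ for which $G_m$ has rank $k$, and $T^{\rm BRC}=T_{(m)}$ for this $m$. On the same run times, $T^{\rm MDS}=T_{(k)}$. Hence $T^{\rm MDS}\leq T^{\rm BRC}\leq T_{(n)}$.

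We write $\norm{\cdot}$ for the Euclidean and operator norms. For a $k\times m$ matrix $S$ with $m\geq k$, put
\[
s_{\min}(S)=\min_{\norm{y}=1}\norm{S^{\mathsf T}y},\qquad
\kappa(S)=\frac{\norm{S}}{s_{\min}(S)},
\]
with $\kappa(S)=\infty$ if the rank is below $k$. Decoding solves $G_m^{\mathsf T}z=b$, by least squares if $m>k$, and magnifies the relative error in $b$ by at most $\kappa(G_m)$. As in \cite{sjm}, the \emph{precision loss} is $\log_{10}\kappa(G_m)$ decimal digits.

The conditioning in $\cR(n,k)$ can only help. For finite $K$, the event $\kappa(G_m)\leq K$ implies that $G$ has rank $k$, so conditioning on full rank does not lower its probability. Thus, for a $k\times m$ random sign matrix $S$,
\begin{equation}\label{eq:transfer}
\Pr[\kappa(G_m)>K\mid\text{run times}]\leq\Pr[\kappa(S)>K].
\end{equation}

\section{Fundamental Limits}\label{sec:limits}
This section bounds the gap to the optimal average execution time at every length. We first give a metric form of Odlyzko's argument \cite{odlyzko}, and then apply it to the rows of $G_m$.

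\begin{lemma}\label{lem:odlyzko}
Let $V\subset\R^m$ be a subspace of codimension at least $\ell$, and let $x$ be a random sign vector in $\R^m$. Then
\[
\Pr[\dist(x,V)<m^{-1/2}]\leq2^{-\ell}.
\]
\end{lemma}
\begin{proof}
For $i=1,\dots,\ell$, choose a unit vector $w_i\in V^\perp$ that vanishes at the coordinates $j_1,\dots,j_{i-1}$, and then a coordinate $j_i$ with $|w_i(j_i)|\geq m^{-1/2}$. Reveal all other coordinates of $x$, followed by $x_{j_\ell},\dots,x_{j_1}$ in this order. Revealing $x_{j_i}$ determines $\ip{x}{w_i}$. Its two possible values differ by at least $2m^{-1/2}$, so $|\ip{x}{w_i}|<m^{-1/2}$ has conditional probability at most $1/2$. Finally, $\dist(x,V)\geq|\ip{x}{w_i}|$ for every $i$.
\end{proof}

Consider a master that stops at the first $m\geq k$ with $\kappa(G_m)\leq km$, or at $m=n$ if there is none. Its execution time $T^{\rm wait}$ is at least $T^{\rm BRC}$.

\begin{theorem}[Finite-Length Gap]\label{thm:gap}
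Let $n\geq k\geq1$, let $0\leq d\leq n-k$ be an integer, and put $m=k+d$. Then $\kappa(G_m)\leq km$ with probability at least $1-k2^{-d-1}$, and
\begin{equation}\label{eq:gap}
n\E[T^{\rm wait}-T^{\rm MDS}]\leq\frac1{\mu R}\left[\frac{d}{n-m+1}+\frac{kH_{n-m}}{2^{d+1}}\right].
\end{equation}
\end{theorem}
\begin{proof}
Let $S$ be a $k\times m$ random sign matrix. By Lemma~\ref{lem:odlyzko}, except with probability at most $k2^{-d-1}$, every row is at distance at least $m^{-1/2}$ from the span of the others. Every unit vector $y\in\R^k$ has a coordinate of modulus at least $k^{-1/2}$, so on this event $\norm{S^{\mathsf T}y}\geq(km)^{-1/2}$. Since $\norm{S}\leq\sqrt{km}$, we get $\kappa(S)\leq km$. By \eqref{eq:transfer}, the first claim holds even conditionally on the run times. Now take expectations in
\[
T^{\rm wait}\leq T_{(m)}+\mathbf 1\{\kappa(G_m)>km\}\,(T_{(n)}-T_{(m)}),
\]
and use \eqref{eq:spacing} and $H_{n-k}-H_{n-m}\leq d/(n-m+1)$.
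\end{proof}

\noindent\textbf{Remark 1.} Since $H_j\leq1+\ln j$ for $j\geq1$, the bound \eqref{eq:gap} implies \cite[Theorem~8]{sjm}. At a fixed rate $R<1$, the choice $d=\lceil2\log_2n\rceil$ and Markov's inequality also give \eqref{eq:target} for the waiting master. The master of \cite{sjm} does not wait, however: it decodes as soon as the rank is full. The next section treats that decoder.

\section{Numerical Stability at the Optimal Time}\label{sec:stability}
This section proves \eqref{eq:target}. We single out a class of vectors for which a sum with random signs is rarely small, and show that any approximate null vector leads to one in this class. The theorem then follows by a union bound.

Throughout, $A$ is a $k\times k$ random sign matrix, $k$ exceeds a sufficiently large absolute constant, and
\[
a=k^{1/16},\qquad N=e^{a^2/2},\qquad \eta_k=\exp(-k^{1/8}/3).
\]
We use Hoeffding's inequality \cite{hoeffding}: for a random sign vector $x$, a unit vector $c$, and $t\geq0$, we have $\Pr[\ip{x}{c}>t]\leq e^{-t^2/2}$.

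Call $A$ \emph{regular} if $\norm{A}\leq8\sqrt k$ and the inner product of any two distinct columns has modulus at most $a\sqrt k$. The first lemma is standard.

\begin{lemma}\label{lem:regular}
The matrix $A$ is regular except with probability at most $k^2/N+e^{-k}$.
\end{lemma}
\begin{proof}
By Hoeffding's inequality, each pair of columns violates the condition with probability at most $2/N$. For the norm, take a maximal $1/4$-separated subset of the unit sphere. It has at most $9^k$ points, by comparing volumes, and $\norm{A}\leq2\max y^{\mathsf T}Az$ over its pairs $y,z$. By Hoeffding's inequality, this maximum exceeds $4\sqrt k$ with probability at most $81^ke^{-8k}\leq e^{-k}$.
\end{proof}

Call $v\in\R^k$ \emph{reducible} if there are $t\in\R$ and $q\in\Z^k$ with
\begin{equation}\label{eq:reducible}
|t|\leq\tfrac12,\qquad\norm{tv-q}\leq a,\qquad\norm{q}>32a,
\end{equation}
and \emph{irreducible} otherwise. This property does not depend on $A$. Irreducibility is a version of the large-LCD condition of \cite{rv08,fs,rv09}. The next lemma is a crude form of the corresponding small ball estimate, proved by the Gaussian smoothing of \cite{fs}.

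\begin{lemma}\label{lem:fourier}
If $v$ is irreducible, $0<\norm{v}\leq N$, and $x$ is a random sign vector, then
\[
\E\exp\bigl(-\ip{x}{v}^2/a^2\bigr)\leq70a^2/\norm{v}.
\]
\end{lemma}
\begin{proof}
Let $g$ be a centered normal variable of variance $2/(\pi a)^2$, independent of $x$. Then $\E e^{\mathrm i\pi gs}=e^{-s^2/a^2}$ for real $s$. The density of $g$ is at most $a$, and $\Pr[|g|>1/2]\leq2e^{-\pi^2a^2/16}\leq2/N$. For $|s|\leq1/2$ we have $0\leq\cos\pi s\leq1-2s^2\leq e^{-s^2}$. Averaging first over $x$ therefore gives
\[
\E e^{-\ip{x}{v}^2/a^2}=\E\prod_{j=1}^k\cos(\pi gv_j)\leq\E e^{-\dist(gv,\Z^k)^2}.
\]
If $33a/\norm{v}<|g|\leq1/2$, then $\dist(gv,\Z^k)>a$, because an integer vector within distance $a$ of $gv$ would satisfy \eqref{eq:reducible}. Hence the last expectation is at most
\[
\frac{66a^2}{\norm{v}}+\frac2N+e^{-a^2}\leq\frac{70a^2}{\norm{v}}.\qedhere
\]
\end{proof}

The following deterministic lemma is the key step. Multiplying by $t$ at least halves the residual $\norm{Av}$, and this gain pays for the rounding error.

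\begin{lemma}[Descent]\label{lem:descent}
Let $A$ be regular, and let $v$ be reducible with $\norm{Av}\leq16a\sqrt k$. Then there is an irreducible $q\in\Z^k$ with
\[
a^3<\norm{q}<\norm{v}\qquad\text{and}\qquad\norm{Aq}\leq16a\sqrt k.
\]
\end{lemma}
\begin{proof}
Take $t$ and $q$ as in \eqref{eq:reducible}. Then
\[
\norm{Aq}\leq\tfrac12\norm{Av}+a\norm{A}\leq16a\sqrt k.
\]
Also $\norm{q}\leq\norm{v}/2+a<\norm{v}/2+\norm{q}/32$, so $\norm{q}<\norm{v}$. If $q$ is reducible, repeat the step with $q$ in place of $v$. The squared norms of the vectors produced are decreasing positive integers. The process therefore ends at an irreducible $q\in\Z^k$ with $32a<\norm{q}<\norm{v}$ and $\norm{Aq}\leq16a\sqrt k$.

Suppose that $\norm{q}\leq a^3$. Since $q$ has integer entries, $\norm{q}_1\leq\norm{q}^2\leq a^3\norm{q}$. Expand $\norm{Aq}^2$ in inner products of columns, as in the usual coherence bound \cite{de}. Using $\sqrt k=a^8$, we get
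\begin{align*}
\norm{Aq}^2&\geq k\norm{q}^2-a\sqrt k\,\norm{q}_1^2\\
&\geq k(1-1/a)\norm{q}^2>\tfrac k4(32a)^2=(16a\sqrt k)^2,
\end{align*}
a contradiction.
\end{proof}

We now combine the lemmas. The proof opens with the familiar device of exposing all rows but one, which goes back to Koml\'os \cite{komlos}; see \cite{rv08,tv,jain} for its use with singular values.

\begin{proposition}\label{prop:square}
There is an absolute constant $k_0$ such that, for all $k\geq k_0$ and $0<\epsilon\leq1$,
\[
\Pr[\kappa(A)>8k^3/\epsilon]\leq\epsilon+\eta_k.
\]
\end{proposition}
\begin{proof}
Put $M=\min\{k^2/\epsilon,N\}$, and let $x_1,\dots,x_k$ be the rows of $A$. For each $i$, choose a vector $v_i$ of norm $M$ orthogonal to all rows other than $x_i$, as a function of those rows only. Thus $v_i$ is independent of $x_i$.

Suppose that $A$ is regular and $\kappa(A)>8k^3/\epsilon$. Then some unit vector $y$ has $\norm{A^{\mathsf T}y}\leq\epsilon k^{-5/2}\leq1/(M\sqrt k)$. For an index $i$ with $|y_i|\geq k^{-1/2}$,
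\[
\norm{Av_i}=|\ip{x_i}{v_i}|=\frac{|\ip{A^{\mathsf T}y}{v_i}|}{|y_i|}\leq1.
\]
By Lemma~\ref{lem:descent}, one of the following events occurs.
\begin{itemize}
\item $\mathcal E_1$: for some $i$, $v_i$ is irreducible and $|\ip{x_i}{v_i}|\leq1$.
\item $\mathcal E_2$: some irreducible $q\in\Z^k$ with $a^3<\norm{q}\leq N$ has $\norm{Aq}\leq16a\sqrt k$.
\end{itemize}
We bound their probabilities without conditioning on regularity.

For $\mathcal E_1$, fix $i$ and condition on $v_i$. Markov's inequality and Lemma~\ref{lem:fourier}, followed by a sum over $i$, give
\[
\Pr[\mathcal E_1]\leq\frac{70e\,ka^2}{M}\leq\frac{k^2}{M}\leq\epsilon+\frac{k^2}{N}.
\]

For $\mathcal E_2$, fix an irreducible $q$ in the stated range. The rows are independent, so the same two tools give, with $C=70e^{256}$,
\[
\Pr\bigl[\norm{Aq}\leq16a\sqrt k\bigr]\leq e^{256k}\E e^{-\norm{Aq}^2/a^2}\leq\Bigl(\frac{Ca^2}{\norm{q}}\Bigr)^k.
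\]
Group these vectors by $r=\lceil\norm{q}\rceil$, so that $r>a^3$ and $\norm{q}\geq r/2$. Since $\norm{q}_1\leq r\sqrt k$, the size of a group is at most
\[
2^k\binom{k+\lfloor r\sqrt k\rfloor}{k}\leq\bigl(2e(1+r/\sqrt k)\bigr)^k.
\]
Each group thus contributes at most
\[
\Bigl(4eCa^2\Bigl(\frac1r+\frac1{\sqrt k}\Bigr)\Bigr)^k\leq\Bigl(\frac{8eC}{a}\Bigr)^k.
\]
There are at most $N\leq e^k$ groups, and $a\to\infty$ with $k$. Hence $\Pr[\mathcal E_2]\leq e^{-k}$ for large $k$.

Together with Lemma~\ref{lem:regular}, this bounds the probability in the statement by $\epsilon+2k^2/N+2e^{-k}\leq\epsilon+\eta_k$. None of the lower bounds required of $k$ depends on $\epsilon$.
\end{proof}

\begin{theorem}[Optimality and Stability]\label{thm:main}
Let $n\geq k\geq k_0$ and $0<\epsilon\leq1$, and draw $G$ from $\cR(n,k)$. With probability at least $1-\epsilon-\eta_k$, we have $T^{\rm BRC}=T^{\rm MDS}$ and the precision loss is at most $\log_{10}(8k^3/\epsilon)$ digits. In particular, at any fixed rate $R>0$, statement \eqref{eq:target} holds with probability $1-O(\epsilon+\log n/n)$.
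\end{theorem}
\begin{proof}
By \eqref{eq:transfer} and Proposition~\ref{prop:square}, $\kappa(G_k)\leq8k^3/\epsilon$ with the stated probability. On this event $G_k$ is invertible, so the master decodes from $G_k$ at time $T_{(k)}=T^{\rm MDS}$. For the last claim, note that $\log_{10}(8k^3/\epsilon)\leq3\log_{10}(k/\epsilon)+1$, and that $\eta_k=o(1/n)$ when $k=Rn$.
\end{proof}

The same estimate gives the asymptotic optimality of the average execution time \cite[Corollary~9]{sjm}.

\begin{corollary}\label{cor:avg}
For $n\geq k\geq k_0$,
\[
0\leq n\E[T^{\rm BRC}-T^{\rm MDS}]\leq\frac{\eta_kH_{n-k}}{\mu R}.
\]
At a fixed rate, this tends to zero faster than any power of $1/n$.
\end{corollary}
\begin{proof}
Let $\epsilon\to0$ in Proposition~\ref{prop:square} and use \eqref{eq:transfer}. Given the run times, $G_k$ is singular with probability at most $\eta_k$. The difference $T^{\rm BRC}-T^{\rm MDS}$ vanishes outside this event and never exceeds $T_{(n)}-T_{(k)}$. Now apply \eqref{eq:spacing}.
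\end{proof}

\noindent\textbf{Remark 2.} The simplification costs something in the constants, which \eqref{eq:target} leaves unspecified. The Rudelson--Vershynin theorem gives a condition number $O(k/\epsilon)$ with an exponentially small term in place of $\eta_k$. Our bound on the number of lost digits is thus larger by a factor of up to three. Our $k_0$ is also far beyond any practical length, and we have not tried to reduce it. At practical lengths, Theorem~\ref{thm:gap} is the useful estimate.

\section{Conclusions}\label{sec:conclusions}
We gave a self-contained proof of the theorem of \cite{sjm} that random binary codes of fixed rate are asymptotically optimal and numerically stable for coded computing. Both properties follow from one bound on the condition number of the matrix formed by the $k$ fastest nodes. That bound needs only Hoeffding's inequality, one Gaussian integral, and a descent on integer vectors. The descent ends at a vector to which the small ball estimate applies, so arithmetically structured vectors never have to be classified.

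\begin{thebibliography}{99}

\bibitem{lee}
K.~Lee, M.~Lam, R.~Pedarsani, D.~Papailiopoulos, and K.~Ramchandran, ``Speeding up distributed machine learning using codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~3, pp. 1514--1529, 2018.

\bibitem{sjm}
M.~Soleymani, M.~V. Jamali, and H.~Mahdavifar, ``Coded computing via binary linear codes: Designs and performance limits,'' arXiv:2103.01503, 2021.

\bibitem{rv08}
M.~Rudelson and R.~Vershynin, ``The Littlewood--Offord problem and invertibility of random matrices,'' \emph{Adv. Math.}, vol. 218, no.~2, pp. 600--633, 2008.

\bibitem{cd}
Z.~Chen and J.~Dongarra, ``Numerically stable real number codes based on random matrices,'' in \emph{Proc. Int. Conf. Computational Science}, 2005, pp. 115--122.

\bibitem{fc}
M.~Fahim and V.~R. Cadambe, ``Numerically stable polynomially coded computing,'' arXiv:1903.08326, 2019.

\bibitem{rt}
A.~Ramamoorthy and L.~Tang, ``Numerically stable coded matrix computations via circulant and rotation matrix embeddings,'' arXiv:1910.06515, 2019.

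\bibitem{odlyzko}
A.~M. Odlyzko, ``On subspaces spanned by random selections of $\pm1$ vectors,'' \emph{J. Combin. Theory Ser. A}, vol.~47, pp. 124--133, 1988.

\bibitem{tv}
T.~Tao and V.~Vu, ``Inverse Littlewood--Offord theorems and the condition number of random discrete matrices,'' \emph{Ann. of Math.}, vol. 169, pp. 595--632, 2009.

\bibitem{rv09}
M.~Rudelson and R.~Vershynin, ``Smallest singular value of a random rectangular matrix,'' \emph{Comm. Pure Appl. Math.}, vol.~62, pp. 1707--1739, 2009.

\bibitem{fs}
O.~Friedland and S.~Sodin, ``Bounds on the concentration function in terms of Diophantine approximation,'' arXiv:0706.2679, 2007.

\bibitem{hc}
H.~He and G.~Cheng, ``The smallest singular value of a random sign matrix: The Spielman--Teng conjecture,'' arXiv:2611.32090, 2026.

\bibitem{gong}
S.~Gong, ``The Spielman--Teng bound with the optimal exponential rate,'' arXiv:2612.05941, 2026.

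\bibitem{jain}
V.~Jain, ``Approximate Spielman--Teng theorems for the least singular value of random combinatorial matrices,'' arXiv:1904.10592, 2019.

\bibitem{fjls}
A.~Ferber, V.~Jain, K.~Luh, and W.~Samotij, ``On the counting problem in inverse Littlewood--Offord theory,'' \emph{J. London Math. Soc.}, vol. 103, pp. 1333--1362, 2021.

\bibitem{hoeffding}
W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, pp. 13--30, 1963.

\bibitem{de}
D.~L. Donoho and M.~Elad, ``Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 100, pp. 2197--2202, 2003.

\bibitem{komlos}
J.~Koml\'os, ``On the determinant of $(0,1)$ matrices,'' \emph{Studia Sci. Math. Hungar.}, vol.~2, pp. 7--21, 1967.

\end{thebibliography}
\end{document}
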